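# Sharp convergence exponents for a kernel resampling scheme for Markov random fields under Dobrushin's condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how fast the random scan Gibbs bootstrap of Truquet (2011) can converge. The field has values in $[0,1]$, a bounded potential and $v$ neighbors per site, and satisfies Dobrushin's condition. The scheme uses a smooth log-concave product kernel and a global bandwidth. From $N$ observations it attains the rate $N^{-1/(v+1)}$, uniformly over replicates with at least two sites, which doubles the exponent of that paper. We construct one field, satisfying all its assumptions, on which no bandwidth in $(0,1]$ does better. For a $C^2$ conditional density and boundary values away from $0$ and $1$, the rate becomes $N^{-2/(v+3)}$. No small bandwidth improves on it if the conditional mean has a nonvanishing partial derivative, as in the continuous spin Ising model.

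**AMS 2000 subject classifications:** Primary 62M40; secondary 62G09, 62G20.

**Keywords and phrases:** Random fields, resampling methods, Gibbs sampler, lower bounds, undersmoothing.

## 1. Introduction

The local bootstrap of Paparoditis & Politis [13] simulates a Markov time series from a kernel estimate of its transition. Levina & Bickel [10] adapted it to fields generated in one sweep. Truquet [17] treated general Markov random fields by running a Gibbs sampler with a kernel estimate of the local conditional distribution (LCD). The estimated conditionals need not be compatible, as also happens in dependency networks [9], and the bootstrap law is known only as an invariant measure.

Under Dobrushin's condition, [17] bounds the bootstrap error by the uniform error of the estimated LCD. With $N$ observations and $v$ neighbors, this gives $N^{-\gamma}$ with $\gamma<1/(2(v+1))$. The optimal exponents for unstructured regression on $v$ covariates are $1/(v+2)$ in the Lipschitz case and $2/(v+4)$ in the $C^2$ case (Stone [16]), so one might expect these to be the final answer.

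We show that the correct exponents are $1/(v+1)$ and $2/(v+3)$, under the assumptions of Section 3. The reason for the gain is that the neighbors of a site are themselves random. The most recently updated neighbor averages the estimation noise along one coordinate, which saves one dimension. Our lower bounds show that nothing more is saved. The first holds for an explicit rough field. The second holds for every smooth Dobrushin field whose conditional mean has a nonvanishing partial derivative.

Existing comparison theorems [5, 7, 14] and perturbation bounds [15, 11] are expressed through the error of one site or block update. Here we need a cancellation between successive updates that use the same data. The closest rates we know are those of Bartl & Eckstein [1], for independent samples from directed graphical models. For a scalar node with $v$ parents, their exponents are $1/(v+2)$ and $2/(v+4)$. Ours match those for estimating a general law [6] and a Lipschitz density [12] in dimension $v+1$ in Wasserstein distance. The use of undersmoothing for plug-in quantities is classical [8].

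Our lower bounds concern this resampling scheme and are not minimax bounds. Other estimators can exploit the clique structure, as Vandermeulen, Tai & Aragam [18] do for independent samples.

Section 2 recalls the scheme, Section 3 states the results and Section 4 gives two examples. All proofs are in the Appendix.

## 2. The resampling scheme

### 2.1. Principle

Fix an integer $o\ge1$ and put
$$B=\{-o,\dots,o\}^2,\qquad \mathcal N=B\setminus\{0\},\qquad v=|\mathcal N|.$$
For vectors, $|\cdot|$ is the supremum norm. Let $X$ be a stationary Markov random field on $\mathbb Z^2$ with law $\mu$, state space $S=[0,1]$ and neighborhood $\mathcal N$. Write $Y_s=(X_{s+j})_{j\in\mathcal N}$. The LCD $F(\cdot|y)$ is the law of $X_0$ given $Y_0=y$, and $f(\cdot|y)$ is its density.

We observe $X$ on a $T_1\times T_2$ rectangle. Let $I_T$ be the set of sites $s$ whose window $s+B$ is observed, and let $N=|I_T|$. For a kernel $W>0$ and a bandwidth $b$, set
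$$K_s(y)=W\Big(\frac{Y_s-y}{b}\Big),\qquad w_s(y)=\frac{K_s(y)}{\sum_{s'\in I_T}K_{s'}(y)},\qquad F_T(\cdot|y)=\sum_{s\in I_T}w_s(y)\delta_{X_s}.$$

To generate a replicate on a rectangle $R$, fix boundary values $z$ outside $R$. Repeatedly choose a uniform site $i\in R$ and redraw $x_i$ from $F_T(\cdot|x_{i+\mathcal N})$. The bootstrap law $\mu^*_{T,R}$ is the invariant law of this chain. Its target $\mu_R$ is the Gibbs distribution on $R$ with boundary values $z$.

### 2.2. Known consistency results

Let $\delta_i(g)$ be the Lipschitz constant of $g$ in coordinate $i$, and let $L(g)=\sum_i\delta_i(g)$. As in [17], the loss is
$$d_R(\mu^*_{T,R},\mu_R)=\sup_{L(g)\le1}|\mu^*_{T,R}\,g-\mu_R\,g|.$$
Let $L_j$ be the Lipschitz constant of $y\mapsto F(\cdot|y)$ in $y_j$ for the Wasserstein distance $d_W$ of order one, and let $\alpha=\sum_{j\in\mathcal N}L_j$. If $\alpha<1$, Theorem 3 of [17] gives
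$$d_R(\mu^*_{T,R},\mu_R)\le\frac1{1-\alpha}\sup_y d_W\big(F_T(\cdot|y),F(\cdot|y)\big).\tag{2.1}$$
Theorem 4 of [17] bounds the right side by $O(N^{-\gamma})$ with $\gamma<1/(2(v+1))$. Its assumptions (A1)–(A3) on the field are strong mixing, compact support, continuous positive densities, and a uniform Lipschitz bound in $y$ for $\int_0^xf_{X,Y}(u,y)\,du$.

## 3. Rates of convergence of the bootstrap distribution

### 3.1. Assumptions

Throughout, $W(u)=\prod_{j\in\mathcal N}e^{-\varphi(u_j)}$, where $\varphi\ge0$ is even, convex and $C^2$, vanishes only at $0$, and has a bounded second derivative. The Gaussian kernel is an example. We use the following conditions on the field.

- **(H1)** The potential is translation invariant and bounded.
- **(H2)** $\alpha<1$.
- **(H3)** $f$ is $C^2$ on $S\times S^{\mathcal N}$.
- **(H4)** For some $j\in\mathcal N$, the derivative $\partial_je$ of $e(y)=\int xF(dx|y)$ never vanishes.

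A continuous positive conditional density, as required in [17], gives (H1) by the Hammersley–Clifford formula. No separate mixing assumption is needed. Put
$$\ell=\log N,\qquad \sigma=\Big(\frac{\ell^3}{Nb^{v-1}}\Big)^{1/2}.$$

Constants may depend on the field and the kernel, but not on $T$, $b$, $R$ or $z$. A statement holds *with high probability* if, for $T_1\wedge T_2$ large, it holds on an event of probability at least $1-N^{-3}$, simultaneously for all the indicated parameters. In particular, $b$ may depend on the data.

### 3.2. Upper bounds

**Theorem 1.** *Assume (H1) and (H2). With high probability, the following bounds hold for all rectangles with $|R|\ge2$ and all $b\le1$ with $Nb^{v+1}\ge\ell^3$.*

1. *For all $z$, $\ d_R(\mu^*_{T,R},\mu_R)\le Cb$.*
2. *If (H3) holds and $z$ takes values in a fixed interval $[\vartheta,1-\vartheta]$ with $\vartheta>0$, then $d_R(\mu^*_{T,R},\mu_R)\le C_\vartheta(b^2+\sigma)$.*

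**Notes**

1. The choices $b=(\ell^3/N)^{1/(v+1)}$ and $b=(\ell^3/N)^{1/(v+3)}$ give the rates $(\ell^3/N)^{1/(v+1)}$ and $(\ell^3/N)^{2/(v+3)}$.
2. The term $\sigma$ involves $b^{v-1}$, whereas the usual stochastic term for the right side of (2.1) involves $b^v$. If $|R|=1$, the bootstrap law is $F_T$ itself and no averaging takes place.

### 3.3. Lower bounds

The first bound of Theorem 1 is sharp at every bandwidth in its range, up to logarithms.

**Theorem 2.** *There is a field satisfying (H1), (H2) and assumptions (A1)–(A3) of [17] such that, with high probability, for all $R\supset B+B$, all $z$ and all $b\in(0,1]$,*
$$d_R(\mu^*_{T,R},\mu_R)\ge c\,\ell^{-2}\max\big(b,\ N^{-1/(v+1)}\big).$$

The second bound is sharp for each field satisfying (H4).

**Theorem 3.** *Assume (H1)–(H4). There is $b_0>0$ such that, with high probability, for all $R\supset B+B$, all $z$ and all $b\in(0,b_0]$,*
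$$d_R(\mu^*_{T,R},\mu_R)\ge c\,\ell^{-6}N^{-2/(v+3)}.$$
*Moreover, the left side is at least $c\ell^{-6}(b^2+\sigma)$ if $Nb^{v+1}\ge\ell^{10}$, and at least $cb^2$ if $Nb^{v+3}\ge\ell^4$.*

**Notes**

1. The field in Theorem 2 depends neither on $N$ nor on the kernel.
2. These errors are not caused by the boundary of $R$. The test functions depend only on the sites of $B+B$, and the proofs apply unchanged with $\mu$ in place of $\mu_R$.

### 3.4. The choice of the bandwidth

The rule proposed in Section 3.5 of [17] starts from the regression order $N^{-1/(v+4)}$. Under (H1)–(H4), with $R\supset B+B$ and $z$ as in Theorem 1(2), a global bandwidth of this order gives an error of exact order $N^{-2/(v+4)}$. The best exponent is $2/(v+3)$, so reaching it requires undersmoothing. We do not determine the best logarithmic factors, and we do not treat bandwidths that vary with $y$.

## 4. Two examples

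### 4.1. A pairwise-interaction potential

Consider the model of Section 4 of [17] on $[0,1]$:
$$f(x|y)\propto\exp\Big(x\big(\beta+\sum_{j\in\mathcal N}\beta_jy_j\big)\Big),\qquad \beta_j=\beta_{-j},\qquad 0<\sum_j|\beta_j|<12.$$
Conditions (H1) and (H3) are clear, and (H2) is Proposition 2 of [17]. Since $\partial_je(y)=\beta_j\operatorname{Var}(X_0|Y_0=y)$, (H4) holds too. For $o=1$, the best exponent is therefore $2/11$. The regression bandwidth gives $1/6$, and the exponent obtained in [17] is below $1/18$.

### 4.2. A potential with interactions at every scale

Let $Q=\{0,\dots,o\}^2$ and $r=|Q|$. Cut $S$ into intervals $S_q$, $q\in Q$, of length $1/r$, and define
$$u_{n,q}(x)=\sin(2\pi r2^nx)\,\mathbb 1_{S_q}(x),\qquad \psi(x_Q)=\frac1{8rv}\sum_{n\ge1}\frac1{n^2}\prod_{q\in Q}u_{n,q}(x_q).$$

**Proposition 1.** *The densities*
$$p_\Lambda(x)=\prod_{s:\ s+Q\subset\Lambda}\big(1+\psi(x_{s+Q})\big),\qquad\Lambda\subset\mathbb Z^2\text{ finite},$$
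*are the marginals of a stationary Markov random field. Sets of sites at distance greater than $o$ are independent, $Y_0$ is uniform, and $\alpha\le1/2$. The field satisfies (H1) and assumptions (A1)–(A3) of [17].*

This is the field of Theorem 2. For $o=1$, its best exponent is $1/9$.

## 5. Appendix

### 5.1. Notation and counts

We write $\lesssim$ and $\asymp$ for inequalities up to constants. Put $\pi=\mu^*_{T,R}$ and $m=Nb^v$, so that $\sigma=(\ell^3b/m)^{1/2}$. Decompose $F_T=F+\nu+\xi$ into the true LCD, a bias and a noise:
$$\nu(\cdot|y)=\sum_sw_s(y)F(\cdot|Y_s)-F(\cdot|y),\qquad \xi(\cdot|y)=\sum_sw_s(y)\big(\delta_{X_s}-F(\cdot|Y_s)\big).$$
The operators $\gamma_i,\gamma_i^*,\nu_i,\xi_i$ integrate coordinate $i$ against $F,F_T,\nu,\xi$ respectively, evaluated at $y=x_{i+\mathcal N}$. Operators at sites $i,j$ commute when $i-j\notin B$. If $g$ depends only on the sites of $A\subset R$, invariance gives
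$$|A|\,\pi g=\sum_{k\in A}\pi\gamma_k^*g.\tag{5.1}$$

Following Besag's coding method [2], split $I_T$ into *classes* according to the residues of both coordinates modulo $4o+1$.

**Lemma 1.** *Under (H1) there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le e^{-c\ell^3}$, on which every box $D\subset S^B$ of volume $|D|\ge\ell^3/N$ contains $\asymp N|D|$ points $(X_s,Y_s)$ from each class.*

**Proof.** Condition on the sites outside the windows of one class. These windows are then independent, with densities between two positive constants. Apply Chernoff's bound to the polynomially many boxes with corners on the grid of mesh $1/N$ and volume at least $\ell^3/(2N)$. Each $D$ lies between two such boxes of comparable volume. $\square$

Our assumptions on $\varphi$ give
$$K_s(y)\big(1+|Y_s-y|/b\big)^2+b|\nabla K_s(y)|\lesssim\bar K_s(y):=\prod_je^{-c|Y_{s,j}-y_j|/b}.$$
Sum over cells of side comparable to $b$. On $\mathcal G$, for $b\le1$ and every interval $I\subset S$ with $|I|\ge\ell^3/m$, we get
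$$\sum_sK_s(y)\mathbb 1_I(X_s)\asymp\sum_s\bar K_s(y)\mathbb 1_I(X_s)\asymp m|I|.\tag{5.2}$$
If one of the $v$ factors of the kernel is omitted, both sums are $\asymp m|I|/b$. In particular, $w_s\lesssim1/m$ and $F_T(I|y)\asymp|I|$. These estimates persist when one site is modified, since each sum then changes by $O(1)$.

### 5.2. Fluctuations of the estimator

In Sections 5.2–5.4 we assume (H1), $b\le1$ and $bm\ge\ell^3$. Thus $\ell^3/m\le\sigma\le b$.

The next lemma adapts Chatterjee's exchangeable pair argument [4]. In a term indexed by $s$, a prime denotes evaluation after redrawing $X_s$ from $F(\cdot|Y_s)$, and $\mathbb E'$ averages over the new value. We write $\mathbb E_s$ for conditional expectation given all sites except $s$.

**Lemma 2.** *Let $U=\sum_sa_s\varepsilon_s$ be a finite sum, where $a_s,\varepsilon_s$ are bounded functions of $X$ and $\mathbb E_s\varepsilon_s=0$. Put*
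$$A=\sum_s\mathbb E'\,|\varepsilon_s||a_s-a_s'|,\qquad V=\sum_s\mathbb E'\big(|a_s'\varepsilon_s|+|a_s\varepsilon_s'|\big)|U-U'|.$$
*For even $p\ge2$, $\ \|U\|_p\le\|A\|_p+(p\|V\|_{p/2})^{1/2}$.*

**Proof.** Given the other sites, the old and new values at $s$ are independent. Hence $\mathbb E[\varepsilon_sa_s'U'^{\,p-1}]=0$, and
$$\mathbb EU^p=\sum_s\mathbb E\big[\varepsilon_s(a_s-a_s')U^{p-1}\big]+\sum_s\mathbb E\big[\varepsilon_sa_s'(U^{p-1}-U'^{\,p-1})\big].$$
Use $|U^{p-1}-U'^{\,p-1}|\le p|U-U'|(U^{p-2}+U'^{\,p-2})$, and exchange the old and new values in the term containing $U'^{\,p-2}$. This gives $\mathbb EU^p\le\mathbb E[A|U|^{p-1}]+p\,\mathbb E[VU^{p-2}]$. By Hölder's inequality, $\|U\|_p^2\le\|A\|_p\|U\|_p+p\|V\|_{p/2}$. $\square$

We always take $p$ to be a large multiple of $\ell$. In our applications $A,V\lesssim N$, so the contribution of $\mathcal G^c$ to their norms is at most $CNe^{-c\ell^3/p}$, which is negligible. On $\mathcal G$, each quantity estimated below is $N^{O(1)}$-Lipschitz in $b$ and the conditioning vectors. Its other parameters take at most $N^{O(1)}$ values. Markov's inequality and a union bound over a polynomial net therefore make the estimates simultaneous, with high probability.

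As a first application, let $k\in B$ and $|I|\ge\ell^3/m$. Let $g_s=g(X_s,Y_s)$ satisfy $|g_s|\lesssim\bar K_s(y)\mathbb 1_I(X_s)$ identically. Then
$$\Big|\sum_s(g_s-\mathbb E_{s+k}g_s)\Big|\lesssim(\ell m|I|)^{1/2}.\tag{5.3}$$
Indeed, apply Lemma 2 at the sites $s+k$ with all coefficients equal to $1$. Here $A=0$ and $|U-U'|\lesssim1$. Hence $V\lesssim\sum_s(|g_s|+\mathbb E_{s+k}|g_s|)\lesssim m|I|$ on $\mathcal G$, by (5.2) and its version with one factor omitted.

For $j\in\mathcal N$, let $y[a]$ be the vector $y$ with $y_j$ replaced by $a$.

**Lemma 3.** *With high probability, for all $j,y,\tilde y$ and all dyadic intervals $I,J$ of common length $t\ge\ell^3/m$,*
$$|\xi(I|y)|\lesssim\Big(\frac{\ell t}m\Big)^{1/2},\qquad\Big|\int_J\xi(I|y[a])\,F_T(da|\tilde y)\Big|\lesssim t\Big(\frac{\ell b}m\Big)^{1/2}.$$

**Proof.** The first bound is (5.3) with $k=0$ and $g_s=K_s(y)\mathbb 1_I(X_s)$. For the second, put $G=F_T(\cdot|\tilde y)$. The integral equals $U=\sum_sa_s\varepsilon_s$, where
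$$a_s=\int_Jw_s(y[a])\,G(da),\qquad\varepsilon_s=\mathbb 1_I(X_s)-F(I|Y_s).$$
We bound $A$ and $V$ on $\mathcal G$. Intervals of length $b$ have $G$-mass $O(b)$, so
$$\int K_i(y[a])\,G(da)\lesssim b\quad\text{for every }i\in I_T.\tag{5.4}$$
The same holds with primes on $K_i$ or $G$. In particular, $a_s,a_s'\lesssim b/m$. Also $\sum_sa_s=G(J)\lesssim t$.

Let $D_s=|G-G'|(J)$. Redrawing $X_s$ changes only the windows centered in $s+B$. Accounting for both the atoms and the normalization,
$$D_s\lesssim\frac1m\sum_{i\in(s+B)\cap I_T}\Big[K_i(\tilde y)\big(\mathbb 1_J(X_i)+t\big)+K_i'(\tilde y)\big(\mathbb 1_J(X_i')+t\big)\Big].$$
For $i=s$ we have $K_i'=K_i$ and $\mathbb E'\mathbb 1_J(X_i')\lesssim t$. For $i\ne s$ we have $X_i'=X_i$, and $\mathbb E'$ replaces one factor of $K_i'$ by $O(b)$. Thus (5.2) and its variant give
$$\sum_s\mathbb E'D_s\lesssim t.\tag{5.5}$$

Since $Y_s$ is unchanged, $|w_s-w_s'|\lesssim w_s/m$. Therefore $|a_s-a_s'|\lesssim(a_s+D_s)/m$, and $A\lesssim t/m$.

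Next, $|\xi'(I|\cdot)|\lesssim t$ and $|\xi(I|\cdot)-\xi'(I|\cdot)|\lesssim m^{-1}\sum_{i\in(s+B)\cap I_T}(K_i+K_i')$. By (5.4),
$$|U-U'|\lesssim b/m+tD_s.$$
Moreover,
$$\sum_sa_s\big(|\varepsilon_s|+\mathbb E'|\varepsilon_s'|\big)\lesssim\int_J\big(F_T(I|y[a])+t\big)G(da)\lesssim t^2.$$
Together with (5.5), these bounds yield
$$V\lesssim\frac bm(t^2+A)+\frac bm\,t\sum_s\mathbb E'D_s\lesssim\frac{bt^2}m.$$
Lemma 2 concludes the proof, because $1/m\le(b/m)^{1/2}$. $\square$

Let $t_*$ be the smallest dyadic length that is at least $\ell^3/m$. We pass to Lipschitz functions by the usual dyadic argument. Let $\rho$ be a signed measure on $S$ or $S^2$, with mass zero and total variation at most $4$. Approximating $g$ successively by its values at the centers of dyadic cells gives
$$|\rho g|\lesssim L(g)\Big(t_*+\sum_{\text{dyadic }t\ge t_*}t\sum_{\text{cells }D\text{ of side }t}|\rho(D)|\Big).$$
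There are $O(\ell)$ scales. By Lemma 3, scale $t$ contributes $O((\ell t/m)^{1/2})$ for $\xi_i$. It contributes $O((\ell b/m)^{1/2})$ for $\gamma_j^*\xi_i$ with $j-i\in\mathcal N$, and $O(\ell/m)$ for $\xi_j\xi_i$ with $j-i\notin B$. Consequently,
$$\begin{aligned}\|\xi_ig\|_\infty&\lesssim\sigma b^{-1/2}\,\delta_i(g),\\ \|\gamma_j^*\xi_ig\|_\infty&\lesssim\sigma\big(\delta_i(g)+\delta_j(g)\big)&&\text{if }j-i\in\mathcal N,\\ \|\xi_j\xi_ig\|_\infty&\lesssim\sigma\big(\delta_i(g)+\delta_j(g)\big)&&\text{if }j-i\notin B.\end{aligned}\tag{5.6}$$

### 5.3. The bias

By (5.2), $\sum_sw_s(y)|Y_s-y|^q\lesssim b^q$ for $q=1,2$. Under (H2), this gives
$$\|\nu_ig\|_\infty\lesssim b\,\delta_i(g).\tag{5.7}$$
For the smooth case, define
$$\omega(a)=\int_{-a/b}^{(1-a)/b}ue^{-\varphi(u)}\,du.$$
Then $|\omega(a)|\lesssim e^{-c\min(a,1-a)/b}$ and $\omega\ge0$ on $[0,1/2]$. If $b\le1/4$, we also have $\omega\ge c$ on $[0,b]$.

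**Lemma 4.** *Under (H3), with high probability, $\nu(\cdot|y)$ has the density*
$$b\sum_{k\in\mathcal N}\lambda_k(y)\,\omega(y_k)\,\partial_{y_k}f(x|y)+O(b^2+\sigma),\qquad\lambda_k(y)\asymp1.$$
*In particular, this density is $O(b)$.*

**Proof.** By Taylor's formula, the density equals
$$\sum_k\partial_{y_k}f(x|y)\sum_sw_s(y)(Y_{s,k}-y_k)+O(b^2).$$
Apply (5.3) with $I=S$ to $g_s=K_s(y)(Y_{s,k}-y_k)/b$. Let $K_s^{(k)}$ be $K_s$ without its $k$-th factor. Since $f$ is Lipschitz,
$$\mathbb E_{s+k}g_s=bK_s^{(k)}(y)\big[f(y_k|Y_{s+k})\,\omega(y_k)+O(b)\big].$$
It remains to use $f\asymp1$, $\ b\sum_sK_s^{(k)}(y)\asymp m$ and $b(\ell/m)^{1/2}\le\sigma$. $\square$

Apply (5.1) to one site and then to two sites, and use (5.2). For distinct $j,k\in R$ and intervals $I,J$ of length at least $b$, we obtain
$$\pi(x_j\in I)\asymp|I|,\qquad\pi(x_j\in I,\ x_k\in J)\lesssim|I||J|.\tag{5.8}$$
Thus $\pi|\omega(x_k)|\lesssim b$ for $k\in R$. The same bound holds at a boundary site with $z_k\in[\vartheta,1-\vartheta]$.

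### 5.4. Proof of Theorem 1

Set $L_j=0$ outside $\mathcal N$. The definition of $L_j$ gives Dobrushin's estimate [5, 7]
$$\delta_l(\gamma_kg)\le\delta_l(g)\mathbb 1_{l\ne k}+L_{l-k}\,\delta_k(g).\tag{5.9}$$
The following deterministic lemma replaces (2.1) for the noise.

**Lemma 5.** *Assume (H2) and $|R|\ge2$. Suppose that, for all Lipschitz $g$ and $i,j\in R$, the number $\epsilon(\delta_i(g)+\delta_j(g))$ bounds $\|\gamma_j^*\xi_ig\|_\infty$ when $j-i\in\mathcal N$, and bounds $\|(\gamma_j^*-\gamma_j)\xi_ig\|_\infty$ when $j-i\notin B$. Then, for every Lipschitz $h$,*
$$\sum_{i\in R}|\pi\xi_ih|\lesssim\epsilon L(h).$$

**Proof.** Let $\Gamma$ be the sum of the convolution powers of $(L_j)$, including the zeroth. Put $d_l=\sum_k\Gamma(l-k)\delta_k(h)$, so that $\sum_ld_l=L(h)/(1-\alpha)$. By (5.9) and $\Gamma*L\le\Gamma$, the quantity $\sum_k\Gamma(l-k)\delta_k(g)$ cannot increase when some $\gamma_j$ is applied to $g$. Hence
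$$\delta_l(\gamma_{k_1}\cdots\gamma_{k_n}h)\le d_l\quad\text{for all }k_1,\dots,k_n.\tag{5.10}$$

Fix $i\in R$, and give the sites of $R$ independent rate one Poisson clocks on the negative time axis. Let $-\tau$ be the last update time in the nonempty set $(i+\mathcal N)\cap R$, and let $j$ be its site. Let $k_1,\dots,k_n$ be the sites of the later updates, in chronological order. Iterating the invariance equation until a neighbor of $i$ is selected gives
$$\pi\xi_ih=\mathbb E\big[\pi\gamma_j^*\gamma_{k_1}^*\cdots\gamma_{k_n}^*\xi_ih\big],$$
where the expectation is over the clocks. Updates at $i$ can be deleted, since they act on functions that do not depend on $x_i$.

Call the update at time $-\tau$ *linked*. Recursively, call a later update linked if its site lies in $l+B$ for the site $l$ of an earlier linked update. An unlinked update commutes with all earlier linked ones. We can therefore move all unlinked operators to the left and absorb them into a probability measure $\tilde\pi$. The bracket becomes
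$$\tilde\pi\gamma_j^*\gamma_{l_1}^*\cdots\gamma_{l_q}^*\xi_ih,\qquad l_1,\dots,l_q\notin i+B.$$
Put $g_a=\gamma_{l_{a+1}}\cdots\gamma_{l_q}h$. Since $\xi_i$ commutes with these operators, telescoping gives
$$\gamma_{l_1}^*\cdots\gamma_{l_q}^*\xi_ih=\xi_ig_0+\sum_{a=1}^q\gamma_{l_1}^*\cdots\gamma_{l_{a-1}}^*(\gamma_{l_a}^*-\gamma_{l_a})\xi_ig_a.$$
The hypothesis and (5.10) now imply
$$|\pi\xi_ih|\le\epsilon\sum_l\kappa_{il}(d_i+d_l),\tag{5.11}$$
where $\kappa_{il}$ is the expected number of linked updates at $l$.

A linked update at $l$ requires a chain of at least $|l-i|/o-1$ updates after time $-\tau$, each within distance $o$ of the preceding one. Given $\tau$ and $j$, the expected number of such chains of length $n$ is at most $((v+1)\tau)^n/n!$. Also, $\tau$ is exponential with rate at least one. Splitting at $\tau=n/(e^2(v+1))$ shows that a chain of length $n$ exists with probability $O(e^{-cn})$.

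The number of updates at any given site in $[-\tau,0]$ has a bounded second moment. By the Cauchy–Schwarz inequality, $\kappa_{il}\lesssim e^{-c|l-i|}$. Summing (5.11) over $i$ finishes the proof. $\square$

By (5.6) and (5.7), Lemma 5 applies with $\epsilon\lesssim b$. Under (H3) it applies with $\epsilon\lesssim\sigma$, because Lemma 4 gives
$$\|\nu_j\xi_ig\|_\infty\lesssim b\|\xi_ig\|_\infty\lesssim\sigma\delta_i(g).$$

We conclude with the Poisson equation of the Gibbs sampler, as in [3]. Let $L(g)\le1$ and $P=|R|^{-1}\sum_{i\in R}\gamma_i$. By (5.9), $P$ contracts $L$ by the factor $1-(1-\alpha)/|R|$. Thus
$$h=|R|^{-1}\sum_{n\ge0}(P^ng-\mu_Rg)$$
converges uniformly, with $L(h)\le1/(1-\alpha)$ and $g-\mu_Rg=\sum_i(h-\gamma_ih)$. Invariance of $\pi$ gives
$$\pi g-\mu_Rg=\sum_{i\in R}\pi\nu_ih+\sum_{i\in R}\pi\xi_ih.$$
Lemma 5 bounds the second sum. The first is $O(b)$ by (5.7). Under the assumptions of part 2, it is $O(b^2+\sigma)$ by Lemma 4 and the bound $\pi|\omega(x_k)|\lesssim b$. $\square$

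### 5.5. Small bandwidths

**Lemma 6.** *Assume (H1) and $R\supset B$. On $\mathcal G$, for all $b\in(0,1]$,*
$$d_R(\pi,\mu_R)\gtrsim\frac1{N\rho^v},\qquad\rho=\max\big(b,N^{-1/(v+1)}\big).$$

**Proof.** Fix $y$. At least $cN\rho^v$ vectors $Y_s$ lie within $\rho$ of $y$, and each has $K_s(y)\ge e^{-v\varphi(\rho/b)}$. At most $Cn^vN\rho^v$ lie at a distance in $(n\rho,(n+1)\rho]$, and by convexity each has $K_s(y)\le e^{-n\varphi(\rho/b)}$. Since $\varphi(\rho/b)\ge\varphi(1)>0$, there is a constant $C_0$ such that those within $C_0\rho$ carry at least half of the weight. Define
$$E=\bigcup_s\{X_s\}\times\{y:|y-Y_s|\le C_0\rho\}\subset S^B.$$
Then $\gamma_0^*\mathbb 1_E\ge1/2$, so (5.1) gives $\pi(E)\ge1/(2(v+1))$.

For $t\le\rho$, let $g=(t-\operatorname{dist}(x_B,E))_+$. We have $L(g)\le v+1$ and $\pi g\ge t/(2(v+1))$. The marginal of $\mu_R$ on $B$ has a bounded density, so $\mu_Rg\lesssim t\cdot Nt\rho^v$. Take $t=c/(N\rho^v)$ with $c$ small. This is at most $\rho$, and the result follows. $\square$

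### 5.6. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** A site $i$ occupies a different position $q$ in each translate of $Q$ containing it. The intervals $S_q$ have disjoint interiors, so at most one of the corresponding terms $\psi$ is nonzero. The product of the factors involving $x_i$ is therefore $1$ plus the sum of these terms, and each term integrates to zero in $x_i$. Thus $\int p_\Lambda\,dx_i=p_{\Lambda\setminus\{i\}}$, and Kolmogorov's theorem gives a stationary field.

Its potential is $\log(1+\psi)$, which is bounded and continuous. The densities factorize over sets at distance greater than $o$, which gives independence and (A1). No translate of $Q$ lies in $\mathcal N$, so $f_Y=1$ and $f_{X,Y}=f$.

The primitive of $u_{n,q}$ is bounded by $(\pi r2^n)^{-1}$, and its Lipschitz constant is $2\pi r2^n$. Hence the conditional distribution function is Lipschitz in each $y_j$, with constant at most
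$$r\cdot\frac1{8rv}\sum_n\frac2{n^2}\le\frac1{2v}.$$
This proves $\alpha\le1/2$ and the Lipschitz condition in (A3). $\square$

**Proof of Theorem 2.** Use the field of Proposition 1. Lemma 6 covers $b\le N^{-1/(v+1)}$, so assume that $b$ is larger. Then $m\ge N^{1/(v+1)}$. For a small constant $\theta>0$, choose $n$ with $\theta b/2<2^{-n}\le\theta b$, so that $n\lesssim\ell$. Put
$$g(x)=\prod_{q\in Q}u_{n,q}(x_q),\qquad L(g)\lesssim2^n.$$
Disjointness of supports and orthogonality of the sines give, for $k\in Q$,
$$\int u_{n,k}(x)F(dx|y)=\frac1{16r^2vn^2}\prod_{q\in Q\setminus\{k\}}u_{n,q}(y_{q-k}).\tag{5.12}$$
Thus $\gamma_0g$ is a positive constant times $n^{-2}\prod_{q\ne0}u_{n,q}(x_q)^2$. The marginal density of $\mu_R$ on $Q$ is bounded below, so $\mu_Rg=\mu_R\gamma_0g\ge cn^{-2}$, with $c$ independent of $\theta$.

Since $Y_s$ is uniform, (5.12) expresses $\mathbb E[K_s(y)u_{n,k}(X_s)]$ as a constant times $n^{-2}$ times a product of $v$ one-dimensional integrals. Each is $O(b)$. Those containing a sine are $O(2^{-n})$, by integration by parts. This expectation is therefore $O(\theta n^{-2}b^v)$.

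The windows in each class are independent, and each summand has variance $O(b^v)$. Bernstein's inequality, a net in $(y,b)$ and (5.2) give, with high probability,
$$\sup_y\Big|\int u_{n,k}(x)F_T(dx|y)\Big|\lesssim\theta n^{-2}+(\ell/m)^{1/2}.$$
By (5.1) with $A=Q$, the same bound holds for $|\pi g|$. For $\theta$ small and $N$ large, it is at most $\mu_Rg/2$. Hence $d_R(\pi,\mu_R)\gtrsim2^{-n}n^{-2}\gtrsim b\ell^{-2}$. $\square$

### 5.7. Proof of Theorem 3

If $g$ depends only on the sites of $B$, then (5.1) and $\mu_R\gamma_k=\mu_R$ give
$$\mathcal D(g):=\sum_{k\in B}\pi(\gamma_k^*-\gamma_k)g=(\pi-\mu_R)\sum_{k\in B}(g-\gamma_kg).$$
By (5.9),
$$|\mathcal D(g)|\lesssim L(g)\,d_R(\pi,\mu_R).\tag{5.13}$$
We distinguish three ranges of bandwidths.

**First range: $Nb^{v+3}\ge\ell^4$.** Here $\sigma\le b^2\ell^{-1/2}$. Take $j$ as in (H4) and suppose $\partial_je>0$; otherwise change the sign of the test function. Put
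$$g(x)=x_0(\theta-x_j)_+,\qquad 2b\le\theta\le1/2.$$
Only the sites $0$ and $j$ contribute to $\mathcal D(g)$. By Lemma 5, their noise terms are $O(\sigma)$. By Lemma 4,
$$\nu_0g=(\theta-x_j)_+\Big[b\sum_{k\in\mathcal N}\lambda_k\,\omega(x_k)\,\partial_ke+O(b^2+\sigma)\Big].$$
The term $k=j$ is nonnegative, and is at least $c\theta b$ when $x_j\le b$. By (5.8), its $\pi$-integral is at least $c\theta b^2$, while the other terms contribute $O(\theta^2(b^2+\sigma))$. Lemma 4 and (5.8) also give $\pi|\nu_jg|\lesssim\theta^2(b^2+\sigma)$, since $j+\mathcal N\subset R$. Therefore
$$\mathcal D(g)\ge(c\theta-C\theta^2)b^2-C\sigma,$$
with constants independent of $\theta$. Fix $\theta$ small and put $b_0=\theta/2$. Then (5.13) yields $d_R(\pi,\mu_R)\gtrsim b^2$.

**Second range: $Nb^{v+3}\le\ell^4$ and $Nb^{v+1}\ge\ell^{10}$.** Here the test function is built from the data. Choose a dyadic length $t\in[b\ell^{-6},2b\ell^{-6})$. Then $tm\ge\ell^4$ and $mt^3\le1$. For each dyadic interval $I$ of length $t$, set
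$$\chi_I(x)=\sin(2\pi x/t)\,\mathbb 1_I(x),\qquad\zeta_I(y)=\sum_sK_s(y)\chi_I(X_s).$$
By (H3), $|\int\chi_I\,dF(\cdot|y)|\lesssim t^2$. Applying (5.3) with $k=0$ to $K_s\chi_I(X_s)$ and $b\nabla K_s\,\chi_I(X_s)$ gives
$$|\zeta_I|+b|\nabla\zeta_I|\lesssim(\ell tm)^{1/2}+mt^2\lesssim H:=(\ell tm)^{1/2}.\tag{5.14}$$

We claim that, with high probability,
$$\sum_I\zeta_I(y)^2\gtrsim m\quad\text{for all }y.\tag{5.15}$$
Fix $y$ and one class. Let $\mathcal C$ consist of its sites $s$ with $|Y_s-y|\le b$. This set is determined by the sites outside the class. Condition on all values outside $\mathcal C$, and on the interval $I$ containing each $X_s$, $s\in\mathcal C$. These $X_s$ are then independent, with densities $\asymp1/t$ on their intervals.

Call $I$ *remote* if its distance from every coordinate of $y$ exceeds $b$. For large $N$, at least $1/(2t)$ intervals are remote. Every neighbor of a site of $\mathcal C$ has a value within $b$ of some coordinate of $y$, so its window contributes nothing to $\zeta_I$ when $I$ is remote. Conditionally, for remote $I$,
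$$\zeta_I(y)=\text{constant}+\sum_{s\in\mathcal C:\ X_s\in I}K_s(y)\chi_I(X_s).$$
These sums are independent. Their terms are bounded, independent, and have variances bounded below. The event that each sum has at least $ctm$ terms is determined by the conditioning and contains $\mathcal G$.

On that event, the Berry–Esseen theorem gives $|\zeta_I(y)|\ge c'(tm)^{1/2}$ with conditional probability at least $3/4$, for a small $c'$. By Hoeffding's inequality, this holds for at least half of the remote intervals, except with probability $e^{-c/t}$. Since $1/t$ exceeds a positive power of $N$, a net in $(y,b)$ proves (5.15).

Now put $g(x)=H^{-1}\sum_I\chi_I(x_0)\zeta_I(x_{\mathcal N})$. By (5.14), $|g|\lesssim1$, $\ \delta_0(g)\lesssim1/t$, and $\delta_k(g)\lesssim1/b$ for $k\in\mathcal N$. By (5.15) and (5.2),
$$\gamma_0^*g=\frac{\sum_I\zeta_I^2}{H\sum_sK_s}\gtrsim\frac1H\asymp\ell^{5/2}(bm)^{-1/2}.$$

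The other terms of $\mathcal D(g)$ are smaller. First, $|\gamma_0g|\lesssim t\le b$ and $|\nu_kg|\lesssim b$, where $b\le\ell^2(bm)^{-1/2}$ in this range. Next, for $k\in\mathcal N$, approximate $g$ dyadically in $x_k$, from a scale comparable to $b$ down to $t_*$. Lemma 3 gives
$$|\xi_kg|\lesssim\Big(\frac\ell{bm}\Big)^{1/2}+\sum_{\substack{t'\text{ dyadic}\\ t_*\le t'\le2b}}\frac{t'}b\Big(\frac\ell{t'm}\Big)^{1/2}+\frac{t_*}b\lesssim\Big(\frac\ell{bm}\Big)^{1/2}.$$
Hence $\mathcal D(g)\gtrsim\ell^{5/2}(bm)^{-1/2}$, and (5.13) yields
$$d_R(\pi,\mu_R)\gtrsim t\,\ell^{5/2}(bm)^{-1/2}\asymp\ell^{-5}\sigma.$$
Since $b^2\le\ell^{1/2}\sigma$ here, this is at least $c\ell^{-6}(b^2+\sigma)$.

**Third range: $Nb^{v+1}\le\ell^{10}$.** Lemma 6 gives $d_R(\pi,\mu_R)\gtrsim\ell^{-10}N^{-1/(v+1)}$. As $v>1$, this exceeds $N^{-2/(v+3)}$ for large $N$.

Finally, $b^2+\sigma\ge N^{-2/(v+3)}$ for every $b$, so the three ranges together prove the theorem. $\square$
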